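\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Joint coverage of adaptive multigroup confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for several normal means can share information across groups and still cover each mean with probability exactly $1-\alpha$. Sharing makes their errors dependent, however, and constant coverage alone does not ensure that the intervals are all correct as often as the standard intervals are.

We show that efficiency determines the direction of this dependence. If a constant coverage procedure is Bayes-optimal for some prior, then any $s$ of its regions cover simultaneously with probability at least $(1-\alpha)^s$, whatever the true means, and the number of misses dominates a binomial variable in convex order. The same holds at almost every mean vector for every procedure that is admissible for total expected width. The variances may be known, or unknown and unrelated. For some priors the proportion of misses is close to $2\alpha$ with probability bounded away from zero, but for hierarchical normal priors it converges to $\alpha$, uniformly over means and hyperpriors. As an application, we show that $z$-intervals based on leave-one-out estimates of the across-group mean and variance violate the product bound, and so are inadmissible. We give a prior-free replacement that satisfies the bound and asymptotically attains the oracle width.
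\end{abstract}

\section{Introduction}

An analysis of data from $p$ related groups usually reports a confidence interval for every group. In the simplest model the group sample means are independent, $Y_j\sim N(\theta_j,\sigma_j^2)$, with known variances. The standard interval $Y_j\pm\sigma_jz_{1-\alpha/2}$ uses only the data from group $j$. The errors of these intervals are therefore independent, and the number that miss their targets is binomial$(p,\alpha)$.

Building on \citet{pratt}, \citet{yuhoff} showed that a region $C_j(Y)$ for $\theta_j$ may use the data from all groups and still have \emph{constant coverage},
\begin{equation}\label{eq:const}
\Pr(\theta_j\in C_j(Y)\mid\theta)=1-\alpha\qquad\text{for all }\theta\in\R^p\text{ and all }j.
\end{equation}
In their ``frequentist, assisted by Bayes'' (FAB) intervals, the other groups determine how the error rate for group $j$ is divided between the two tails. This can reduce the average width substantially. It also means that each observation affects whether every other interval covers.

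In this article we ask what becomes of the joint behavior of the errors. In particular, we ask whether
\begin{equation}\label{eq:sidak}
\Pr(\theta_j\in C_j(Y)\text{ for all }j\in S\mid\theta)\ \ge\ (1-\alpha)^{|S|}
\qquad\text{for all }S\subset\{1,\dots,p\},
\end{equation}
and whether the proportion of misses stays near $\alpha$. Neither property follows from (\ref{eq:const}). Our main result is that (\ref{eq:sidak}) follows from (\ref{eq:const}) together with efficiency. It holds at every $\theta$ for the Bayes-optimal procedure, however wrong the prior, and at almost every $\theta$ for every admissible procedure. The second property depends on the prior. It can fail, but it holds for every hierarchical normal prior.

The reason for (\ref{eq:sidak}) is as follows. Points in the lower tail of $Y_j$ can be paired with points in the upper tail so that any two-sided test rejects exactly one point of each pair. The pairings divide the sample space into cubes, and a procedure directs each edge of each cube toward the point at which it errs. A Bayes-optimal procedure directs every edge toward the larger value of a single likelihood ratio. At the vertex where this ratio is smallest, no region misses. An admissible procedure also has no directed cycles, since a cycle can be used to shorten it.

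The classical result of the form (\ref{eq:sidak}) is that of \citet{sidak} for fixed-width intervals and correlated normal data. The Gaussian correlation inequality \citep{royen} extends it to symmetric convex sets. These results do not apply here, because the sets $\{y:\theta_j\in C_j(y)\}$ are in general neither convex nor symmetric about $\theta$. FAB methods have been extended to regression \citep{hoffyu}, small areas \citep{burris}, $p$-values \citep{hoff22}, prediction \citep{hoff23} and heavy-tailed priors \citep{cc}, with guarantees for one target at a time. \citet{tseng} obtain exact joint coverage, but with a single region for the vector $\theta$. To our knowledge, Bonferroni's inequality has been the only general finite-sample bound on the joint coverage of FAB intervals that adapt to one another's data.

Our combinatorial tools come from elsewhere. Orientations of cubes are the standard description of strategies in hat guessing games \citep{butler}, and minimizing a common function is how equilibria are found in potential games \citep{monderer}. The dimension count in Lemma \ref{lem:count} is the linear algebra method of bootstrap percolation \citep{bbmr,line,mn,hhq}. The absence of cycles plays a role similar to the gradient form of admissible point estimators \citep{brown}.

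Section 2 establishes (\ref{eq:sidak}) and a stronger comparison with the binomial distribution. Section 3 studies the proportion of misses. Section 4 applies the results to empirical FAB intervals, and Section 5 is a discussion. The proofs are collected in an appendix.

\section{Joint coverage of FAB procedures}

Throughout, $p\ge2$ and $0<\alpha<1/2$. Let $\phi_j$ be the $N(0,\sigma_j^2)$ density, and let $y_{-j}$ be $y$ without its $j$th entry. A procedure $C$ is specified by jointly measurable functions $a_j(t,y)=1(t\in C_j(y))$. The regions need not be intervals. The risk is the total expected width,
\[
R(\theta,C)=\sum_{j=1}^p \E_\theta\int a_j(t,Y)\,dt .
\]
A constant coverage procedure is \emph{admissible} if no constant coverage procedure has risk at most as large at every $\theta$ and smaller at some $\theta$. As a device in proofs we also use \emph{randomized} procedures, for which $a_j$ takes values in $[0,1]$.

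When $\theta_j=t$ is fixed, $Y_{-j}$ is complete. Hence (\ref{eq:const}) is equivalent to
\begin{equation}\label{eq:cond}
\int a_j(t,y)\,\phi_j(y_j-t)\,dy_j=1-\alpha
\qquad\text{for all $j$, all $t$ and almost all $y_{-j}$.}
\end{equation}
We call a procedure \emph{two-sided} if there are measurable functions $w_j=w_j(t,y_{-j})\in[0,1]$ such that
\begin{equation}\label{eq:two}
t\in C_j(y)\iff \alpha w_j\le\Phi\{(y_j-t)/\sigma_j\}<1-\alpha+\alpha w_j .
\end{equation}
These are the $w$-functions of \citet{yuhoff}. We need a strict form of their Lemma 2.1, which rests on \citet[Section 5.3]{ferguson}.

\begin{lemma}\label{lem:two}
For every constant coverage procedure $C$, possibly randomized, there is a two-sided procedure $C^*$ with $R(\theta,C^*)\le R(\theta,C)$ for all $\theta$. The inequality is strict wherever $R(\theta,C)<\infty$, unless $a_j(t,y)=a_j^*(t,y)$ for all $j$ and almost all $(t,y)$.
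\end{lemma}

By a \emph{prior} we mean any distribution $\pi$ on $\R^p$ under which no $\theta_j$ is constant. Let $m$ be the corresponding marginal density of $Y$. The Bayes risk is $\sum_j\iint a_j(t,y)m(y)\,dy\,dt$. By (\ref{eq:cond}) and the Neyman--Pearson lemma, it is minimized by accepting, for each $t$ and $y_{-j}$, the values of $y_j$ at which $m(y)/\phi_j(y_j-t)$ is smallest. This is Pratt's argument applied conditionally, as in \citet{hoff23}. The ratio is a mixture of exponential functions of $y_j$, not all constant, and so is strictly convex. Its sublevel set of probability $1-\alpha$ is therefore an interval, which defines a two-sided procedure $C^\pi$. We call $C^\pi$ the \emph{FAB procedure} for $\pi$.

\subsection{Errors as orientations of a cube}

Fix $\theta$ and a two-sided procedure. Let
\[
M_j=1(\theta_j\notin C_j(Y)),\qquad N_S=\sum_{j\in S}M_j,\qquad N=\sum_{j=1}^pM_j .
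\]
The variables $U_j=\Phi\{(Y_j-\theta_j)/\sigma_j\}$ are independent and uniform. Call group $j$ \emph{exposed} if $U_j<\alpha$ or $U_j>1-\alpha$. With probability one, only exposed groups can be missed. For an exposed group write
\[
U_j=V_j+(1-\alpha)X_j,\qquad V_j\in(0,\alpha),\quad X_j\in\{0,1\}.
\]
Let $Y^{(j)}$ be the data obtained by replacing $X_j$ with $1-X_j$, and put $Y^{(j)}=Y$ if $j$ is not exposed. This flip preserves the distribution of $Y_j$.

Let $\mathcal G$ be the $\sigma$-field generated by the set of exposed groups, their $V_j$'s, and the $U_j$'s of the other groups. The number $K$ of exposed groups is binomial$(p,2\alpha)$. Given $\mathcal G$, the data are uniformly distributed over the $2^K$ vertices of a cube, whose edges join $y$ to $y^{(j)}$.

By (\ref{eq:two}), group $j$ is missed at $X_j=0$ if and only if $V_j<\alpha w_j$, and at $X_j=1$ if and only if $V_j\ge\alpha w_j$. Since $w_j$ does not depend on $X_j$, group $j$ is missed at exactly one end of each edge in direction $j$. Direct the edge toward that end. Then \emph{$N$ is the in-degree of a uniformly chosen vertex}. All regions cover precisely when that vertex is a source, that is, has no incoming edges.

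Constant coverage places no restriction on the orientation. If one orientation is prescribed for each possible set of exposed groups, then $y_{-j}$ identifies the relevant edge, and the choice $w_j\in\{0,1\}$ directs it either way. For example, whenever $K\ge2$ we can make every square spanned by the first two exposed groups a directed cycle. Such a cube has no source, so at the given $\theta$,
\[
\Pr(N=0)=(1-2\alpha)^p+p\alpha(1-2\alpha)^{p-1}<(1-\alpha)^p .
\]
For $p=2$ this equals the Bonferroni bound $1-2\alpha$.

\subsection{Bayes-optimal and admissible procedures}

The tests that define $C^\pi$ have a common statistic. As a function of $y_j$, the ratio $m(y)/\phi_j(y_j-\theta_j)$ is proportional to
\begin{equation}\label{eq:F}
F(y)=\frac{m(y)}{\prod_{i=1}^p\phi_i(y_i-\theta_i)},
\end{equation}
which does not depend on $j$. Thus, with probability one, every edge points toward a strictly larger value of $F$. The vertex that minimizes $F$ is a source, and so $\Pr(N=0)\ge \E[2^{-K}]=(1-\alpha)^p$. The following count gives more information about the in-degrees.

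\begin{lemma}\label{lem:count}
Put the points of the grid $\{1,\dots,n\}^d$ in any order, and let $b_1,\dots,b_d\in\{1,\dots,n\}$. Call $x$ \emph{late in direction $j$} if it is preceded by at least $b_j$ points that differ from it only in coordinate $j$. Let $L(x)$ be the number of directions in which $x$ is late. Then for every integer $k\ge1$,
\[
\sum_x\,(k-L(x))_+\ \ge\sum_{e\in\{0,\dots,n-1\}^d}\bigl(k-\#\{j:e_j\ge b_j\}\bigr)_+ .
\]
\end{lemma}

The case $k=1$ is essentially the line percolation bound of \citet{line}, and the case $n=2$, $b_j=1$ is essentially the weak saturation bound of \citet{mn}. We include a proof for completeness. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $B_s\sim\text{binomial}(s,\alpha)$, and consider the property
\begin{equation}\label{eq:cx}
\E_\theta[f(N_S)]\ge \E[f(B_{|S|})]\qquad\text{for all }S\subset\{1,\dots,p\}\text{ and all convex }f.
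\end{equation}
\begin{enumerate}
\item For every prior $\pi$, the procedure $C^\pi$ satisfies (\ref{eq:cx}) at every $\theta$.
\item Every admissible constant coverage procedure satisfies (\ref{eq:cx}) at Lebesgue-almost every $\theta$.
\end{enumerate}
\end{theorem}

Taking $f(x)=(1-x)_+$ gives (\ref{eq:sidak}). Other choices show that the regions in $S$ all miss with probability at least $\alpha^{|S|}$, and that any two errors are nonnegatively correlated. The bounds are sharp: if the $\theta_j$'s are independent under $\pi$, then each $C^\pi_j$ depends only on $Y_j$ and equality holds. The null set in part 2 cannot be removed in general, because the tests of a single value of each $\theta_j$ can be changed without affecting the risk.

In particular, if $(1-\alpha)^p=1-\gamma$, then $C_1^\pi\times\cdots\times C_p^\pi$ covers $\theta$ with probability at least $1-\gamma$. Thus FAB regions need no larger multiplicity adjustment than independent intervals do.

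\subsection{Unknown variances and other models}

Now suppose that group $j$ provides $n_j\ge2$ observations from $N(\theta_j,\sigma_j^2)$, and that the variances are unknown and unrelated. Procedures are functions of the statistics $Z_j=(\bar Y_j,S_j^2)$. Constant coverage and admissibility now refer to all values of $(\theta,\sigma)$, and a prior is a joint distribution of $(\theta,\sigma)$ under which no $\theta_j$ is constant.

\begin{proposition}\label{prop:t}
In this model, a Bayes-optimal constant coverage procedure is obtained by inverting two-sided $t$-tests whose $w$-functions depend on $t$, on $Z_{-j}$ and on $R_j=(n_j-1)S_j^2+n_j(\bar Y_j-t)^2$. This procedure satisfies (\ref{eq:cx}) at every $(\theta,\sigma)$. Every admissible constant coverage procedure satisfies (\ref{eq:cx}) for almost every $\theta$ and every $\sigma$.
\end{proposition}

The cube representation uses the fact that the acceptance regions are intervals. The inequality for tests with a common statistic needs neither this fact nor normality.

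\begin{theorem}\label{thm:general}
Let $Z_1,\dots,Z_p$ be independent random elements, let $Z'$ be an independent copy of $Z$, and let $F$ be a measurable real function with $F(Z_j',Z_{-j})\ne F(Z)$ almost surely for each $j$. Define the conditional $p$-values
\[
P_j=\Pr\{F(Z_j',Z_{-j})\ge F(Z)\mid Z\}.
\]
Let $\alpha_j\in(0,1)$, and let $I_j$ be independent Bernoulli$(\alpha_j)$ variables. Then for every $S$ and every convex $f$,
\[
\E\Bigl[f\Bigl(\sum_{j\in S}1(P_j\le\alpha_j)\Bigr)\Bigr]\ge \E\Bigl[f\Bigl(\sum_{j\in S}I_j\Bigr)\Bigr].
\]
\end{theorem}

Taking $F$ to be the ratio of a marginal density to the sampling density gives (\ref{eq:sidak}) for the conditional Pratt construction in any model with independent groups and no ties. The group parameters may be vectors, and the levels may differ across groups.

\section{The proportion of intervals that miss}

Theorem \ref{thm:main} says that $N$ is at least as variable as a binomial count. We now ask how much more variable it can be. In this section and the next, the variances are known and equal, and we set them to one.

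\subsection{Arbitrary priors}

Since $N\le K$, the proportion $N/p$ for a two-sided procedure is at most $2\alpha+o(1)$ in probability. Bayes optimality does not improve this limit.

\begin{theorem}\label{thm:double}
For each $\eta>0$ there is a $c>0$ with the following property. For all sufficiently large $p$ and every $\theta\in\R^p$, there is a finitely supported prior whose FAB procedure has
\[
\Pr(N/p>2\alpha-\eta\mid\theta)\ge c .
\]
\end{theorem}

For example, a long list of Bayes-optimal regions, each with exact 95\% coverage, can have more than 9.9\% of its members wrong with a probability that does not vanish as the list grows.

\subsection{Hierarchical normal priors}

The priors used to prove Theorem \ref{thm:double} have $2^p$ support points with irregular weights. The usual model of across-group heterogeneity behaves very differently.

\begin{theorem}\label{thm:hier}
Suppose that under $\pi$ the $\theta_j$'s are i.i.d.\ $N(\mu,\tau^2)$ given $\psi=(\mu,\tau^2)$, where $\psi$ has any distribution on $\R\times(0,\infty)$. Then $C^\pi$ satisfies
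\begin{equation}\label{eq:tail}
\Pr(N\ge k\mid\theta)\le p^2\Pr(B_p\ge k)\qquad\text{for all $k$ and all }\theta\in\R^p .
\end{equation}
Consequently $\E_\theta|N/p-\alpha|\le 2\sqrt{(\log p)/p}+2/\sqrt p$.
\end{theorem}

The hierarchical model is used here only to construct the regions. The bound is conditional on $\theta$, and holds even if the true means bear no resemblance to a normal sample.

\section{Empirical FAB intervals}

\subsection{The plug-in procedure}

\citet{yuhoff} avoid a hyperprior by estimating $\psi$ from groups other than $j$ and substituting the estimate into Pratt's $w$-function. We consider the known-variance version of their proposal. Let
\[
\hat\mu_j=\frac1{p-1}\sum_{i\ne j}y_i,\qquad Q_j=\sum_{i\ne j}(y_i-\hat\mu_j)^2,\qquad \hat\tau_j^2=(bQ_j-1)_+,
\]
where $b=1/(p-1)$ gives the maximum likelihood estimate and $b=1/(p-2)$ the usual moment estimate. The plug-in procedure is (\ref{eq:two}) with
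\begin{equation}\label{eq:plug}
w_j=g^{-1}\{2(t-\hat\mu_j)/\hat\tau_j^2\},\qquad g(w)=\Phi^{-1}(\alpha w)-\Phi^{-1}(\alpha(1-w)),
\end{equation}
and with any convention when $\hat\tau_j^2=0$.

\begin{proposition}\label{prop:plug}
For every $p\ge3$ and $b>0$, there is a nonempty open set of $\theta$ on which the plug-in procedure has
\[
\Pr(\theta_1\in C_1(Y),\ \theta_2\in C_2(Y)\mid\theta)<(1-\alpha)^2 .
\]
The procedure is therefore inadmissible among constant coverage procedures.
\end{proposition}

The cause is that raising $y_2$ can lower $w_1$ while raising $y_1$ raises $w_2$, which creates directed cycles. The proof uses widely separated means, and the deficit it exhibits is small. By Theorem \ref{thm:main}, any deficit on a set of positive measure implies inadmissibility.

\subsection{A likelihood-based procedure}

A common statistic can be obtained without a hyperprior. Replace $m$ in (\ref{eq:F}) by the maximized marginal likelihood
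\[
\hat m(y)=\max_{\mu\in\R,\ \tau^2\ge0}\ \prod_{i=1}^p f_\psi(y_i)\ \propto\ \hat v^{-p/2}\exp\{-Q/(2\hat v)\}.
\]
Here $f_\psi$ is the $N(\mu,1+\tau^2)$ density, $Q=\sum_i(y_i-\bar y)^2$ and $\hat v=\max(1,Q/p)$. For given $t$ and $y_{-j}$, let $l<u$ solve
\begin{equation}\label{eq:ml}
\frac{\hat m(l,y_{-j})}{\phi(l-t)}=\frac{\hat m(u,y_{-j})}{\phi(u-t)},\qquad \Phi(u-t)-\Phi(l-t)=1-\alpha,
\end{equation}
and include $t$ in $\hat C_j(y)$ if $l\le y_j<u$.

\begin{proposition}\label{prop:ml}
The equations (\ref{eq:ml}) have a unique solution, and the following hold.
\begin{enumerate}
\item Each $\hat C_j(y)$ is an interval, and $\hat C$ has constant coverage.
\item $\hat C$ satisfies (\ref{eq:cx}) and (\ref{eq:tail}) at every $\theta$.
\item If the $\theta_j$'s are i.i.d.\ $N(\mu,\tau^2)$ with $\tau^2>0$, then as $p\to\infty$ the expected width of $\hat C_j$ converges to that of Pratt's interval for the true $(\mu,\tau^2)$.
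\end{enumerate}
\end{proposition}

Thus the two properties sought by Yu and Hoff, constant coverage and asymptotically optimal width, can be had together with finite-sample control of the joint errors.

\section{Discussion}

Constant coverage constrains each region separately, and total width is a sum of separate terms. Nevertheless, optimizing the second subject to the first forces the errors to be positively dependent. This helps simultaneous coverage, but it makes the number of errors more variable. Under a hierarchical normal prior the excess variability is limited, whether or not the model is correct.

At conventional simultaneous levels, the numerical difference between the \v{S}id\'ak and Bonferroni adjustments is small. The inequalities here also apply when $p\alpha>1$, where Bonferroni's bound is empty, and they give a necessary condition for admissibility that can be checked without computing a risk function.

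Two questions remain open. We have not treated a common unknown variance, for which the conditioning used in Proposition \ref{prop:t} does not leave the groups independent. We also do not know whether FAB $p$-values under a hierarchical normal prior have the stronger kinds of positive dependence that are used to prove exact control of the false discovery rate.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Fix $j$, $t$ and a value $y_{-j}$ at which (\ref{eq:cond}) holds. At the exceptional values set $w_j=1/2$. Write $a(x)$ for $a_j$ as a function of $x=y_j$, let $P$ be the $N(t,\sigma_j^2)$ distribution, and let $J_w$ be the acceptance interval in (\ref{eq:two}).

Among functions with values in $[0,1]$ and $P$-integral $1-\alpha$, the moment $\int xa\,dP$ is minimized by the indicator of the half-line $J_0$ and maximized by that of $J_1$. Both extremizers are unique up to null sets. The map $w\mapsto\int_{J_w}x\,dP$ is continuous and strictly increasing. Hence there is a unique $w$ with $\int_{J_w}x\,dP=\int xa\,dP$, and it is measurable in $(t,y_{-j})$. This defines $C^*$. If $w\in\{0,1\}$ then $a=1_{J_w}$ almost everywhere.

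Otherwise $J_w$ is bounded. For $\theta_j\ne t$, the function $r(x)=\phi_j(x-\theta_j)/\phi_j(x-t)$ is strictly convex. Let $\ell$ be the affine function that agrees with $r$ at the endpoints of $J_w$. Then $r-\ell$ is negative between the endpoints and positive beyond them, so
\[
\int(a-1_{J_w})\,r\,dP=\int(a-1_{J_w})(r-\ell)\,dP\ge0,
\]
with equality only if $a=1_{J_w}$ almost everywhere. Integrate over $y_{-j}$ and $t\ne\theta_j$, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $c_j=(1,j,\dots,j^{k-1})\in\R^k$. Any $k$ or fewer of these vectors are linearly independent. Let $W$ be the space of $\R^k$-valued functions on the grid of the form
\[
h(x)=\sum_{e\in\{0,\dots,n-1\}^d}h_e\,x_1^{e_1}\cdots x_d^{e_d},\qquad\text{with }c_j\cdot h_e=0\text{ whenever }e_j\ge b_j .
\]
The monomials are linearly independent on the grid, so $\dim W$ is the right side of the asserted inequality. For $h\in W$, the restriction of $c_j\cdot h$ to any line in direction $j$ is a polynomial of degree less than $b_j$.

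Let $W_x$ consist of the $h\in W$ that vanish at all points preceding $x$. If $x$ is late in direction $j$ and $h\in W_x$, then $c_j\cdot h$ has at least $b_j$ zeros on the line through $x$ in that direction, and so $c_j\cdot h(x)=0$. The map $h\mapsto h(x)$ on $W_x$ therefore has rank at most $(k-L(x))_+$. Its kernel is $W_{x'}$, where $x'$ is the next point, or $\{0\}$ if $x$ is last. The ranks thus sum to $\dim W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that a two-sided procedure satisfies (\ref{eq:cx}) at any $\theta$ for which the orientation almost surely has no directed cycle. Condition on $\mathcal G$ and on $Y_i$ for $i\notin S$. The data are then uniform on a cube whose dimension $K_S$ is the number of exposed groups in $S$. Order its vertices so that every edge points forward. With $n=2$ and $b_j=1$, a vertex is late in direction $j$ exactly when $M_j=1$ there. By Lemma \ref{lem:count}, the conditional expectation of $(k-N_S)_+$ is at least what it would be if $N_S$ were binomial$(K_S,1/2)$. Since $K_S$ is binomial$(|S|,2\alpha)$, averaging gives
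\[
\E_\theta(k-N_S)_+\ge \E(k-B_{|S|})_+,\qquad k=1,2,\dots
\]
On $\{0,\dots,|S|\}$, a convex function is an affine function plus a nonnegative combination of the functions $(k-x)_+$. As $N_S$ and $B_{|S|}$ have the same mean, (\ref{eq:cx}) follows.

For $C^\pi$, almost surely $V_j\ne\alpha w_j$ on every edge. The function $F$ then increases strictly along every directed edge, so there is no cycle. This proves part 1.

Now let $C$ be admissible. Its risk is finite somewhere, since otherwise the standard intervals would dominate it. By Lemma \ref{lem:two}, it agrees with a two-sided procedure for almost all $(t,y)$. The two have the same risk function, and for almost all $\theta$ they have the same errors almost surely. We may therefore assume that $C$ is two-sided.

Suppose that cycles have positive probability for all $\theta$ in a set of positive measure. Choose a product $\Theta$ of unit intervals that meets this set in positive measure. Each pair $(\theta,y)$ determines an oriented cube with $y$ as a vertex. If the cube has a simple directed cycle, select the first one in a fixed enumeration of the possible cycles in the coordinates $X_j$. The selection is measurable and is the same for all vertices of the cube. Define
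\[
h_j(\theta,y)=\begin{cases}
+1&\text{if the selected cycle enters $y$ along direction $j$,}\\
-1&\text{if it leaves $y$ along direction $j$,}\\
0&\text{otherwise.}
\end{cases}
\]
These functions have three properties.
\begin{enumerate}
\item[(i)] $\sum_jh_j(\theta,y)=0$, since a cycle leaves each vertex it enters.
\item[(ii)] $\int h_j(\theta,y)\phi_j(y_j-\theta_j)\,dy_j=0$, since the flip $y\mapsto y^{(j)}$ preserves this measure and changes the sign of $h_j$.
\item[(iii)] $h_j\ge0$ where $a_j(\theta_j,y)=0$, and $h_j\le0$ where $a_j(\theta_j,y)=1$.
\end{enumerate}
Put
\[
\tilde a_j(\theta_j,y)=a_j(\theta_j,y)+\frac12\int 1(\theta\in\Theta)\,h_j(\theta,y)\,d\theta_{-j}.
\]
The added term is at most $1/2$ in absolute value, so $0\le\tilde a_j\le1$ by (iii). By (ii), the randomized procedure $\tilde C$ satisfies (\ref{eq:cond}). By (i), for every $y$,
\[
\sum_j\int\{\tilde a_j(t,y)-a_j(t,y)\}\,dt=\frac12\int_\Theta\sum_jh_j(\theta,y)\,d\theta=0,
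\]
so $\tilde C$ and $C$ have the same risk function.

By (iii) there is no cancellation in the integral defining $\tilde a_j$. Hence for some $j$ we have $0<\tilde a_j<1$ on a set of $(t,y)$ of positive measure. So $\tilde C$ does not agree almost everywhere with any two-sided procedure. Lemma \ref{lem:two} now gives a nonrandomized constant coverage procedure that dominates $C$, a contradiction. The orientation is therefore almost surely acyclic for almost all $\theta$, which proves part 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:t}]
For a hypothesized value $t$, let $U_j$ be the $t_{n_j-1}$ distribution function evaluated at $\sqrt{n_j}(\bar Y_j-t)/S_j$. The pair $(U_j,R_j)$ determines $Z_j$, and for fixed $R_j$ the mean $\bar Y_j$ is strictly increasing in $U_j$. When $\theta_j=t$, the statistic $(R_j,Z_{-j})$ is complete and sufficient, and $U_j$ is uniform and independent of it. Constant coverage is therefore equivalent to conditional coverage $1-\alpha$ given $(R_j,Z_{-j})$. This replaces (\ref{eq:cond}).

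Under general parameter values, the conditional density of $U_j$ given $(R_j,Z_{-j})$ is proportional to $\exp\{n_j(\theta_j-t)\bar Y_j/\sigma_j^2\}$, which is strictly convex in $\bar Y_j$ when $\theta_j\ne t$. The proof of Lemma \ref{lem:two} thus applies with $x=\bar y_j$ and with $P$ the conditional null distribution. A two-sided procedure now accepts when $\alpha w_j\le U_j<1-\alpha+\alpha w_j$, where $w_j=w_j(t,R_j,Z_{-j})$.

Let $F$ be the marginal density of the data divided by their density under means $\theta$ and unit variances. It is finite when all $S_j>0$, since the likelihood is then bounded. With $t=\theta_j$ and $(R_j,Z_{-j})$ fixed, $F$ is proportional to the conditional density of $U_j$ under the marginal distribution, and it is strictly convex in $\bar Y_j$. By the Neyman--Pearson lemma, the Bayes-optimal test accepts on a sublevel set of $F$ and is two-sided.

Given $\theta$, construct the cube from $U_1,\dots,U_p$ as before, with $R_1,\dots,R_p$ included in $\mathcal G$. The flip in direction $j$ fixes $(R_j,Z_{-j})$, and hence $w_j$. It preserves the distribution of the data for every $\sigma$. The null sets also do not depend on $\sigma$, and the standard $t$-intervals have finite risk. The proof of Theorem \ref{thm:main} now applies, with (ii) read as $\E[h_j\mid R_j,Z_{-j}]=0$.
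\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By conditioning on $Z_i$ for $i\notin S$, we may assume that $S=\{1,\dots,p\}$. Since there are no ties, each $P_j$ is uniform. Take independent copies $Z_{j,1}=Z_j,Z_{j,2},\dots$ of each $Z_j$. Order the points $x\in\{1,\dots,n\}^p$ by increasing values of $F(Z_{1,x_1},\dots,Z_{p,x_p})$. Almost surely there are no ties within a coordinate line, so lateness does not depend on how other ties are broken.

Apply Lemma \ref{lem:count} with $b_j=\lceil(1-\alpha_j)n\rceil$. All the variables $L(x)$ have the same distribution, so taking expectations and dividing by $n^p$ gives
\[
\E\,(k-L(1,\dots,1))_+\ge \E\Bigl(k-\sum_jI_{j,n}\Bigr)_+,
\]
where the $I_{j,n}$ are independent Bernoulli$(1-b_j/n)$ variables. By the strong law of large numbers given $Z$, the fraction of points preceding $(1,\dots,1)$ on its line in direction $j$ converges to $1-P_j$. Hence $L(1,\dots,1)\to\sum_j1(P_j\le\alpha_j)$ almost surely. Bounded convergence gives the result for $f(x)=(k-x)_+$, and equality of the means extends it to all convex $f$.
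\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:double}]
By translation take $\theta=0$, and let $z=z_{1-\alpha}>0$. For an exposed group let $D_j=|Y_j-Y_j^{(j)}|$. Choose $D$ and $\beta$ so large that
\[
q=\frac{\Pr(j\text{ is exposed and }D_j<D)}{1+e^{-2\beta z}}>2\alpha-\eta .
\]
For $s\in\{-1,1\}^p$ let the variables $\xi_s$ be independent of each other and of $Y$, with $e^{-\beta\xi_s}$ standard exponential. Call $s\cdot y+\xi_s$ the score of $s$, and let $H(y)$ be the largest score.

Given $Y=y$, the variables $\exp\{-\beta(s\cdot y+\xi_s)\}$ are independent exponentials with rates $r_s=e^{\beta s\cdot y}$. The probability that the score of $s$ exceeds all others by more than $D$ is therefore
\begin{equation}\label{eq:gumbel}
\frac{e^{-\beta D}r_s}{e^{-\beta D}r_s+\sum_{s'\ne s}r_{s'}}\ \ge\ e^{-\beta D}\,\frac{r_s}{\sum_{s'}r_{s'}} .
\end{equation}
Let $T(y,s)$ count the exposed groups with $D_j<D$ and $s_jy_j>0$. If $s$ is drawn with probabilities proportional to $r_s$, then the pairs $(Y_j,s_j)$ are i.i.d., and $\Pr(s_jY_j>0\mid Y_j)=(1+e^{-2\beta|Y_j|})^{-1}$. So $T$ is then binomial with success probability at least $q$. By (\ref{eq:gumbel}), with probability at least $e^{-\beta D}(1-o(1))$ some $s$ leads by more than $D$ and has $T(Y,s)>(2\alpha-\eta)p$.

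On this event, flipping a group counted by $T$ lowers the leading score by $D_j$, and raises the others by at most $D_j<D$. Hence $H(Y^{(j)})<H(Y)$. For large $p$ we can therefore fix values of the $\xi_s$ such that
\[
\Pr\bigl(\#\{j:H(Y^{(j)})<H(Y)\}>(2\alpha-\eta)p\bigr)>e^{-\beta D}/2 .
\]
Let $\pi$ put mass proportional to $e^{\lambda\xi_s}$ at the point $\lambda s$. Then $F(y)$ is proportional to $\sum_s\exp\{\lambda(s\cdot y+\xi_s)\}$, and $\lambda^{-1}$ times the logarithm of this sum is within $(p\log2)/\lambda$ of $H(y)$. Thus $H(y^{(j)})<H(y)$ implies $F(y^{(j)})<F(y)$, and so $M_j=1$, for all large $\lambda$. By Fatou's lemma, a sufficiently large $\lambda$ gives the result with $c=e^{-\beta D}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hier}]
For an exposed group write $y_j'=y_j^{(j)}$ and $d_j=(y_j+y_j')/2$. The midpoint $d_j$ is $\mathcal G$-measurable, and $y_j-y_j'$ has sign $2X_j-1$. Let $F_\psi(y)=\prod_if_\psi(y_i)/\phi(y_i-\theta_i)$, where $f_\psi$ is the $N(\mu,1+\tau^2)$ density. Then
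\begin{equation}\label{eq:delta}
\Delta_j(\psi):=\log\frac{F_\psi(y)}{F_\psi(y^{(j)})}=(y_j-y_j')\Bigl(d_j-\theta_j-\frac{d_j}{1+\tau^2}+\frac{\mu}{1+\tau^2}\Bigr).
\end{equation}
Let $\nu$ be the posterior distribution of $\psi$ given all of $y$. Let $A$ and $B$ be the means of $1/(1+\tau^2)$ and $\mu/(1+\tau^2)$ under $\nu$. These are finite, because $f_\psi(y_i)$ and $|\mu-y_1|f_\psi(y_1)$ are bounded in $\psi$.

Almost surely, $M_j=1$ implies
\[
1>F(y^{(j)})/F(y)=\int e^{-\Delta_j(\psi)}\,\nu(d\psi).
\]
By Jensen's inequality $\int\Delta_j\,d\nu>0$, that is,
\begin{equation}\label{eq:half}
(2X_j-1)(d_j-\theta_j-d_jA+B)>0 .
\end{equation}
The same pair $(A,B)$ serves for all missed groups.

Given $\mathcal G$, the $K$ lines $d_j-\theta_j-d_jA+B=0$ divide the $(A,B)$-plane into at most $1+K+\binom K2\le p^2$ open cells. The inequalities (\ref{eq:half}) for the missed groups are strict, so they all hold on some cell. For a fixed cell, the number of exposed groups satisfying (\ref{eq:half}) is conditionally binomial$(K,1/2)$. A union bound over cells, followed by averaging over $K$, gives (\ref{eq:tail}).

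Finally, since $\E_\theta N=\alpha p$, Hoeffding's inequality gives
\[
\E_\theta|N/p-\alpha|=2\E_\theta(N/p-\alpha)_+\le2\int_0^\infty\min(1,p^2e^{-2px^2})\,dx\le2\sqrt{\frac{\log p}{p}}+2\int_0^\infty e^{-2px^2}dx,
\]
and the last term is less than $2/\sqrt p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plug}]
When groups 1 and 2 are both exposed, consider the square they span. It has no source if it is a directed cycle, and otherwise has one or two. A cube of dimension zero or one has exactly one source. Hence
\begin{equation}\label{eq:cov}
\Pr(M_1=M_2=0)-(1-\alpha)^2=\tfrac14\{\Pr(\text{two sources})-\Pr(\text{cycle})\}.
\end{equation}
Let $y_j^-<y_j^+$ be the two values of $y_j$ on the square. With $\theta$ and $y_3,\dots,y_p$ fixed, regard $w_1$ as a function of $y_2$, and $w_2$ as a function of $y_1$. On the square,
\begin{equation}\label{eq:patterns}
\begin{aligned}
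M_1\equiv1(X_1\ne X_2)&\iff\alpha w_1(y_2^-)\le V_1<\alpha w_1(y_2^+),\\
M_1\equiv1(X_1=X_2)&\iff\alpha w_1(y_2^+)\le V_1<\alpha w_1(y_2^-),
\end{aligned}
\end{equation}
and likewise for $M_2$. There are two sources exactly when $M_1$ and $M_2$ follow the same one of these patterns. If they follow different ones, the square is a cycle.

Let $\delta_j=(\theta_j-\hat\mu_j)/\hat\tau_j^2$. Where $\hat\tau_j^2>0$ and $i\ne j$,
\[
\frac{\partial\delta_j}{\partial y_i}=-\frac{b\{Q_j+2(p-1)(\theta_j-\hat\mu_j)(y_i-\hat\mu_j)\}-1}{(p-1)\hat\tau_j^4}.
\]
Put $r=1/(2p)$ and $\theta^0=(1,r,0,\dots,0)$. At $\theta=y=\theta^0$, both $Q_1$ and $Q_2$ are positive, and the expression in braces equals
\[
\frac{p-2}{p-1}\,r\{2(p-1)-r\}>0\quad\text{for }(j,i)=(1,2),\qquad
\frac{p-2}{p-1}\{2(p-1)r-1\}<0\quad\text{for }(j,i)=(2,1).
\]
These quantities are homogeneous of degree two in $(\theta,y)$. Also, $g^{-1}$ is smooth, with value $1/2$ and positive derivative at zero. So there are $\epsilon,c>0$ such that, for large $\lambda$ and all $\theta,y$ in the ball $\mathcal B$ of radius $\epsilon\lambda$ about $\lambda\theta^0$,
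\[
\frac{\partial w_1}{\partial y_2}\le-\frac c{\lambda^2},\qquad
\frac{\partial w_2}{\partial y_1}\ge\frac c{\lambda^2},\qquad
w_1,w_2\in[1/4,3/4].
\]

Let $\|\theta-\lambda\theta^0\|<\epsilon\lambda/2$. By (\ref{eq:patterns}), a square contained in $\mathcal B$ cannot have two sources. Flips preserve the distribution of $Y$, so
\[
\Pr(\text{two sources})\le4\Pr(\|Y-\theta\|>\epsilon\lambda/2)=o(\lambda^{-4}).
\]
Now let $z=z_{1-\alpha}$. Consider the event that $|Y_i-\theta_i|\le1$ for $i\ge3$, that groups 1 and 2 are exposed, and that
\[
\alpha w_1(\theta_2+z)\le V_1<\alpha w_1(\theta_2-z),\qquad
\alpha w_2(\theta_1-z)\le V_2<\alpha w_2(\theta_1+z).
\]
Given $Y_3,\dots,Y_p$, these are fixed subintervals of $[\alpha/4,3\alpha/4]$, each of length at least $2\alpha zc/\lambda^2$. The event thus has probability at least $c'\lambda^{-4}$ for some $c'>0$. On it, the square lies within a bounded distance of $\theta$, and hence in $\mathcal B$. Since $y_j^-<\theta_j-z$ and $y_j^+>\theta_j+z$, monotonicity and (\ref{eq:patterns}) show that the square is a cycle.

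For large $\lambda$, (\ref{eq:cov}) is therefore negative on an open ball of values of $\theta$. Inadmissibility follows from part 2 of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ml}]
Fix $j$ and $y_{-j}$, and let $\kappa=(p-1)/p$ and $x=y_j-\hat\mu_j$. Then $Q=Q_j+\kappa x^2$, and the derivative of $\log\hat m$ with respect to $Q$ is $-1/(2\hat v)$. So $\log\hat m$ is continuously differentiable in $y_j$. Its second derivative is $-\kappa$ when $Q<p$, and is $(p\kappa/Q)(2\kappa x^2/Q-1)\in[-\kappa,\kappa]$ when $Q>p$. The function $G(y_j)=\log\hat m(y)+y_j^2/2$ therefore has
\[
1/p\le G''<2
\]
except at no more than two points. The logarithm of $\hat m(y)/\phi(y_j-t)$ is $G(y_j)-ty_j$ plus a constant, which is strictly convex and tends to infinity in both directions. It has a unique sublevel interval of probability $1-\alpha$, and this is the solution of (\ref{eq:ml}). Thus $\hat C$ is two-sided and has constant coverage.

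The first equation in (\ref{eq:ml}) is $\{G(u)-G(l)\}/(u-l)=t$. The partial derivatives of its left side with respect to $l$ and $u$ are
\[
\gamma_1=\int_0^1(1-s)\,G''(l+s(u-l))\,ds,\qquad \gamma_2=\int_0^1s\,G''(l+s(u-l))\,ds,
\]
and both lie in $(0,1)$. Let $\omega=\phi(l-t)/\phi(u-t)$. Since $\gamma_1+\gamma_2\omega>0$, the implicit function theorem applies. Differentiating in $t$ gives $\gamma_1l'+\gamma_2u'=1$ and $u'-1=\omega(l'-1)$, so
\[
l'=\frac{1-\gamma_2+\gamma_2\omega}{\gamma_1+\gamma_2\omega}>0,\qquad
u'=\frac{\gamma_1+(1-\gamma_1)\omega}{\gamma_1+\gamma_2\omega}>0 .
\]
Hence $\{t:l(t)\le y_j<u(t)\}$ is an interval. This proves part 1.

Almost surely every edge points toward a strictly larger value of $\hat F=\max_\psi F_\psi$. There are thus no cycles, and (\ref{eq:cx}) follows as in Theorem \ref{thm:main}. If $\hat\psi$ is the maximizer at $y$ and $M_j=1$, then
\[
F_{\hat\psi}(y)=\hat F(y)>\hat F(y^{(j)})\ge F_{\hat\psi}(y^{(j)}).
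\]
So (\ref{eq:half}) holds for all missed groups with $(A,B)=(1/\hat v,\bar y/\hat v)$, and (\ref{eq:tail}) follows as in Theorem \ref{thm:hier}. This proves part 2.

For part 3, take $j=1$ by symmetry, and let $Y_1,Y_2,\dots$ be i.i.d.\ $N(\mu,1+\tau^2)$. Put $z_*=z_{1-\alpha/2}$. Because $\hat m$ is strictly decreasing in $|y_1-\hat\mu_1|$, for $t>\hat\mu_1$ the ratio $\hat m(y)/\phi(y_1-t)$ is larger at $y_1=t-z_*$ than at $y_1=t+z_*$. These two points form the edge with $V_1=\alpha/2$, so $w_1\ge1/2$ and $l(t)\ge t-z_*$. Similarly $u(t)\le t+z_*$ for $t<\hat\mu_1$. Therefore
\begin{equation}\label{eq:dom}
\hat C_1(Y)\subset[\min(\hat\mu_1,Y_1-z_*),\ \max(\hat\mu_1,Y_1+z_*)] .
\end{equation}
\citet{yuhoff} use a bound of the same form for their procedure.

Almost surely $\hat\mu_1\to\mu$ and $Q_1/p\to1+\tau^2$. Fix $t$, and define exposure and the flip for group 1 using $t$ in place of $\theta_1$. If the group is not exposed, both $\hat C_1$ and Pratt's interval almost surely contain $t$. If it is exposed, the formula for the derivative of $\log\hat m$ shows that $\log\{\hat F(Y)/\hat F(Y^{(1)})\}$ converges to the quantity $\Delta_1(\psi)$ in (\ref{eq:delta}). The limit is almost surely nonzero, and Pratt's interval contains $t$ exactly when it is negative.

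By Fubini's theorem, with probability one the indicator of $\hat C_1$ converges to that of Pratt's interval at almost every $t$. By (\ref{eq:dom}) and dominated convergence, the widths converge almost surely. They are at most $|Y_1-\hat\mu_1|+2z_*$, which is bounded in $L^2$, so their expectations converge.
\end{proof}

\end{document}
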